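# Recovering On-Policy Solutions From Multiple Behavior Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a network of agents that follow different behavior policies, and see only features of a hidden state, can compute the *on-policy* solution of almost every target policy drawn from the same population as the behaviors. The features need not represent any value function or density ratio, and they need not reveal the state. Apart from mixing, the environment only has to satisfy a one-step coverage bound. Samples and running time are polynomial in that bound, the mixing time, the number of actions and the inverse accuracy. They do not depend on the number of states or on the size of the policy class. The agents occasionally hand control over to each other's policies, and then choose signed combination weights by minimizing a nuclear norm under a spectral-norm constraint. We also prove that coverage of the stationary distributions alone is insufficient. Without hand-overs, polynomially many samples still suffice, but the computation becomes cryptographically hard.

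## I. Introduction

Consider a network of agents, each acting in its own copy of an environment and observing only a feature vector of the state. Every agent has its own behavior policy. From one body of experience, the network wishes to predict what would happen under a large number of target policies that nobody has executed [2].

Valcarcel Macua, Chen, Zazo and Sayed [1] proposed a diffusion algorithm for this task. Its limit is the temporal-difference (TD) solution under a mixture $\sum_k\tau_kd^{\phi_k}$ of the agents' stationary distributions. They point out that the agents really want the solution under the target's own distribution $d^\pi$, and would obtain it if the weights satisfied

$$\sum_{k=1}^N\tau_k\,d^{\phi_k}=d^\pi. \tag{1}$$

The distinction matters. The on-policy solution is within a bounded factor of the best linear approximation [3], while an off-policy solution can be arbitrarily poor [4]. Two questions remain. Why should (1), which has one equation per state, be solvable with few agents? And how could its solution be found by agents that know neither side of it and never see a state?

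We answer both questions for targets and behaviors that come from a common, arbitrary population. For example, the behaviors may be drawn at random from an exponentially long list of candidate policies. Let $A$ be the number of actions, $t_0$ the mixing time, and $\kappa$ the coverage constant of Section IV-A. Then

$$N=\tilde O\big(A^2\kappa^2t_0^2/\epsilon^2\big)$$

agents, each running for polynomially many steps, suffice to find weights that reproduce the on-policy moments of the targets with average error $\epsilon$. The constant $\kappa$ never exceeds the rank of the transition kernel, and it can equal $2$ while the rank is arbitrarily large.

The main obstacle is error amplification. Coverage makes the kernel close to a matrix of rank $d$, with an error of order $d^{-1/2}$. Linear extrapolation in dimension $d$ can multiply an error by $d^{1/2}$ [21], so truncation alone gains nothing. We avoid this loss by treating a batch of targets jointly. A spectral-norm constraint on their weights bounds the mixed distributions in a norm that the agents cannot observe. The nuclear norm of the observable residuals then controls the prediction error, with no dimension factor.

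The result has limits. It allows a small fraction of exceptional targets, which is unavoidable. Its complexity is a polynomial of high degree, whereas the algorithm of [1] has linear cost per step.

### A. Related works

Most off-policy guarantees assume that a known function class contains a value function or a density ratio. This includes methods that learn stationary weights [6], [7] and the recent analyses [10], [11]. Our residual is the minimax-weight loss of [6], [7], with agent identities in place of a weight class and observed returns in place of a discriminator class. One-step coverage originates with Munos [8]. Combined with realizability, it permits learning from batch data [9], whereas coverage of state distributions does not [5].

With hidden states, mixing and action overlap give rates whose exponent deteriorates with the mixing time [12]. Polynomial guarantees have required function classes together with conditions under which past and future observations are informative about the state [13], [14].

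The closest agnostic result is [15]. In environments of rank $d$ and horizon $H$, it evaluates every policy of a class $\Pi$ from $\tilde O(H^{4d}A^{3d}\log|\Pi|/\epsilon^2)$ episodes, and it shows that exponential dependence on $d$ is necessary. We find that excluding a small fraction of the policies removes the exponential dependence, and that finite rank is then not needed. One-step coverage is known to imply the existence of small approximate models [16], [17]. The algorithm of [16] learns one in block MDPs, using resets to visited states. We use no resets.

Tables indexed by a roll-in and a roll-out come from automata learning [18] and predictive state representations [19]. Liu and Moitra [20] removed conditioning assumptions from query learning of exactly low-rank sequence models. Lemma 1 below is a form of Rudelson's sampling argument [22], and its use with square-summable singular values is in the spirit of [23]. Our lower bounds borrow the idea of planted distributions from [5] and that of cryptographic hardness of learning from [25].

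### B. Notation

Vectors are columns, and $\mathbf 1$ is the all-ones vector. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_*$ the nuclear norm. We use

$$\|YZ\|_*\le\|Y\|_F\|Z\|_F,\qquad \|YZ\|_F\le\|Y\|_F\|Z\|,\qquad |\mathrm{Tr}(YZ)|\le\|Y\|_*\|Z\|.$$

Logarithmic factors are hidden by $\tilde O$.

## II. On-Policy and Off-Policy Solutions

### A. Markov decision processes

The environment has $S$ states, $A$ actions, a transition kernel $\mathcal P(s'|s,a)$ and rewards $r(s,a,s')\in[-1,1]$. The number $S$ is finite but arbitrary. In state $s$ an agent sees only $x_s\in\mathbb R^M$, with $\|x_s\|\le1$. Different states may share a feature vector. The matrix $X$ has rows $x_s^\top$.

A policy $\pi(a|x)$ is stationary and depends on the features. It induces a transition matrix $P^\pi$, an expected reward vector $r^\pi$ and a stationary distribution $d^\pi$. We write $D^\pi=\mathrm{diag}\{d^\pi\}$.

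### B. Projected Bellman equation

For a discount factor $\gamma\in(0,1)$, the on-policy solution $w^\pi$ solves

$$B^\pi w^\pi=b^\pi,\qquad B^\pi=X^\top D^\pi(I-\gamma P^\pi)X,\qquad b^\pi=X^\top D^\pi r^\pi. \tag{2}$$

Let $\lambda_\pi$ be the smallest eigenvalue of $X^\top D^\pi X$. Since $P^\pi$ is nonexpansive in the $D^\pi$-norm [3],

$$w^\top B^\pi w\ge(1-\gamma)\lambda_\pi\|w\|^2 . \tag{3}$$

No such bound holds for a general positive weighting $d$ in place of $d^\pi$. If two states have features $1$ and $2$ and both move to the second, the matrix in (2) becomes $d(1)(1-2\gamma)+4d(2)(1-\gamma)$. For $\gamma>1/2$ this can vanish.

### C. On-policy moments

Fix a statistic $f(x,a,x',r)\in\mathbb R^q$ of one observed transition, with $\|f\|\le1$. Let row $s$ of $F^\pi\in\mathbb R^{S\times q}$ be its expectation from state $s$ under $\pi$. Our goal is to estimate

$$J(\pi)=(F^\pi)^\top d^\pi.$$

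The choice $f=r$ gives the average reward. The choice

$$f=\tfrac13\,\mathrm{col}\{\mathrm{vec}[x(x-\gamma x')^\top],\ xr\} \tag{4}$$

gives $B^\pi/3$ and $b^\pi/3$, and hence $w^\pi$.

For a block length $L$, define $H_\pi=\sum_{t=0}^{L-1}(P^\pi)^tF^\pi$. Its rows have norm at most $L$, and

$$(I-P^\pi)H_\pi=F^\pi-(P^\pi)^LF^\pi. \tag{5}$$

## III. Multi-Agent Learning

There are $N$ agents, with behaviors $\phi_1,\dots,\phi_N$, acting in independent copies of the environment. The network is connected, so policies and local statistics can be relayed to all agents. A *hand-over trial of type $(k,l)$* is performed by agent $k$, starting from its current state:

1. Follow $\phi_k$ for $L$ steps.
2. Record the current feature $x$, take a uniformly random action $a$, and record the statistic $f$ of this transition. We call this step the *probe*.
3. Follow $\phi_l$ for $L$ steps, and record the sum $h$ of the statistics of these transitions.

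Agent $k$ performs $m$ trials of each type $(k,l)$, one after another. The records do not depend on any target.

Now take a batch of targets $\pi_1,\dots,\pi_N$. For each $j$, define $G_j\in\mathbb R^{N\times Nq}$ through its $1\times q$ blocks, and $\Psi_j\in\mathbb R^{N\times q}$ through its rows:

$$[G_j]_{kl}=(d^{\phi_k})^\top(P^{\pi_j}-I)H_{\phi_l},\qquad [\Psi_j]_k=(d^{\phi_k})^\top F^{\pi_j}. \tag{6}$$

If $\tau$ solved (1) for $\pi_j$, we would have $\tau^\top G_j=0$ and $\Psi_j^\top\tau=J(\pi_j)$. Agent $k$ estimates its own rows by

$$\begin{aligned}[\widehat G_j]_{kl}&=\text{average over trials of type }(k,l)\text{ of }A\big(\pi_j(a|x)-\phi_k(a|x)\big)h^\top,\\ [\widehat\Psi_j]_k&=\text{average over all trials of agent }k\text{ of }A\,\pi_j(a|x)f^\top.\end{aligned} \tag{7}$$

Only one-step importance weights appear. They are bounded by $A$, even for deterministic policies.

Collect the weights of the $N$ targets as the columns of $T=[\tau_1,\dots,\tau_N]$. We restrict $T$ to

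$$\mathcal T=\{T\in\mathbb R^{N\times N}:\ \mathbf 1^\top T=\mathbf 1^\top,\ \|T\|\le2\}. \tag{8}$$

Thus the columns sum to one, but entries may be negative. Let $\mathcal R(T)$ and $\widehat{\mathcal R}(T)$ be the $N\times Nq$ matrices whose $j$-th rows are $\tau_j^\top G_j$ and $\tau_j^\top\widehat G_j$. The network solves

$$\underset{T\in\mathcal T}{\text{minimize}}\quad\|\widehat{\mathcal R}(T)\|_* . \tag{9}$$

Since $\widehat{\mathcal R}$ is linear, this is a semidefinite program. Its feasible set is bounded and contains a relative unit ball around $\mathbf 1\mathbf 1^\top/N$, so it can be solved to any fixed additive accuracy in polynomial time.

> **Algorithm 1. Policy evaluation with hand-overs.**
>
> **Inputs:** behaviors $\phi_1,\dots,\phi_N$, statistic $f$, integers $L$ and $m$.
>
> **Once:** every agent $k$ performs $m$ trials of each type $(k,l)$.
>
> **For** every batch of $N$ targets **do**
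> - Put the targets in uniformly random order and compute (7).
> - Find $\widehat T\in\mathcal T$ whose objective in (9) is within $1$ of the minimum.
> - **Return** $\widehat J_j=\widehat\Psi_j^\top\widehat\tau_j$ for $j=1,\dots,N$.

The same records serve every batch. A single target is padded with $N-1$ further draws from the population, which are never executed.

## IV. Performance Analysis

### A. Data model

**Assumption 1.** The policies $\phi_1,\dots,\phi_N,\pi_1,\dots,\pi_N$ are independent draws from one distribution, called the population.

**Assumption 2.** For every policy $\pi$ in the population, any two rows of $(P^\pi)^{t_0}$ are within total variation distance $1/2$.

**Assumption 3.** There are a positive probability distribution $\nu$ on the states and a constant $\kappa$ such that

$$\sum_s\frac{d^\pi(s)^2}{\nu(s)}\le\kappa\quad\text{for every }\pi\text{ in the population}, \tag{10}$$

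$$\frac1A\sum_{s,a}\nu(s)\sum_{s'}\frac{\mathcal P(s'|s,a)^2}{\nu(s')}\le\kappa. \tag{11}$$

Assumption 1 does not restrict the shape or size of the population. A target may disagree with every behavior on a constant fraction of its actions.

Assumption 2 makes $d^\pi$ unique. After $it_0$ steps from any state, the chain is within total variation distance $2^{-i}$ of $d^\pi$. The assumption holds with $t_0=\lceil1/(1-\gamma)\rceil$ if the environment restarts with probability $1-\gamma$ at each step.

In Assumption 3, the agents need not know $\nu$ or sample from it, and necessarily $\kappa\ge1$. Both inequalities follow from the pointwise bound $\mathcal P(s'|s,a)\le\kappa\nu(s')$. After discarding states that are never entered, we may therefore take

$$\kappa=\sum_{s'}\max_{s,a}\mathcal P(s'|s,a).$$

This number is at most the rank of $\mathcal P$. Indeed, every row is a combination, with coefficients in $[-1,1]$, of a maximum-volume basis of rows, and so is dominated by the sum of that basis. In particular, for a partially observed process, $\kappa$ is at most the number of latent states, whatever the observation alphabet.

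Throughout, we fix $\delta\in(0,1)$ and set

$$\ell=\ln(16N^2q/\delta),\qquad L=t_0\lceil\log_2(4N^2m/\delta)\rceil .$$

### B. Existence of the weights

We first show that (1) is approximately solvable with a number of agents that does not depend on $S$.

**Theorem 1 (Existence).** *Under Assumptions 1–3, with probability at least $1-2Ne^{-\ell}$ there is $T^\star\in\mathcal T$ such that*

$$\frac1N\sum_{j=1}^N\sum_s\frac{1}{\nu(s)}\Big(d^{\pi_j}(s)-\sum_{k}T^\star_{kj}\,d^{\phi_k}(s)\Big)^2\le\frac{64A\kappa^2\ell}{N}. \tag{12}$$

*Proof:* See Appendix A. ∎

Section V shows that the rate $1/N$ is optimal up to the logarithm, and that negative weights are needed.

### C. Prediction error

The main result states that the agents can find weights that serve the same purpose.

**Theorem 2 (Recovery of on-policy moments).** *Let Assumptions 1–3 hold and let $m\ge A\ell$. With probability at least $1-\delta$, Algorithm 1 satisfies*

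$$\boxed{\ \frac1N\sum_{j=1}^N\|\widehat J_j-J(\pi_j)\|\le50L\sqrt\ell\left(\frac{A\kappa}{\sqrt N}+\sqrt{\frac{AN}{m}}\right).\ } \tag{13}$$

*Proof:* See Appendix B. ∎

Average error $\epsilon$ is therefore reached with $N=\tilde O(A^2\kappa^2t_0^2/\epsilon^2)$ and $m=\tilde O(ANt_0^2/\epsilon^2)$. Each agent takes $Nm(2L+1)$ steps. The number of features enters these sample sizes only through $\ln q$.

**Corollary 1 (On-policy solution).** *Use the statistic (4), and choose $N$ and $m$ so that the right side of (13) is at most $\epsilon\delta$. For a target $\pi$ drawn from the population, let $\widehat w$ solve (2) with the estimated moments. With probability at least $1-2\delta$, if $6\epsilon\le(1-\gamma)\lambda_\pi$, then $\widehat w$ exists, is unique, and satisfies*

$$\|\widehat w-w^\pi\|\le\frac{6\epsilon\,(1+\|w^\pi\|)}{(1-\gamma)\lambda_\pi}.$$

*Proof:* On the event (13), at most a fraction $\delta$ of the batch has error above $\epsilon$. The errors of the targets are identically distributed, so $\|\widehat J-J(\pi)\|\le\epsilon$ with probability at least $1-2\delta$. In that case $\|\widehat B-B^\pi\|$ and $\|\widehat b-b^\pi\|$ are at most $3\epsilon$. By (3), the smallest singular value of $\widehat B$ is at least $(1-\gamma)\lambda_\pi/2$. The claim follows from

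$$\widehat B(\widehat w-w^\pi)=(\widehat b-b^\pi)-(\widehat B-B^\pi)w^\pi.\qquad∎$$

Only the conditioning of the on-policy problem appears in this bound. The exceptional targets cannot be eliminated, because a combination lock with $O(n)$ hidden states can conceal one rewarding policy among $2^n$; see also [15].

### D. Coverage of stationary distributions is not enough

Condition (10) is a quantitative form of the collective coverage assumed in [1]. It does not suffice without (11).

**Theorem 3 (Lower bound).** *For every $n$ there are a population and a family of environments with $A=2$ that satisfy Assumption 2 with $t_0=2n$ and condition (10) with $\kappa=2$, and that have the following property. Any procedure that takes at most $2^{n-1}$ steps in total before receiving the target estimates its average reward with expected error at least $1/8$ in some member of the family.*

*Proof:* See Appendix C. ∎

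### E. The role of hand-overs

In [1], an agent never leaves its own behavior. Such data already contain the information we need, but it cannot be extracted efficiently.

**Theorem 4 (Learning without hand-overs).** *Let $f$ take values in $\{0,1\}$.*

*(a) Under Assumptions 1–3, there is an estimator with $\mathbb E|\widehat J(\pi)-J(\pi)|\le\epsilon$ that uses $\mathrm{poly}(A,\kappa,t_0,1/\epsilon)$ agents and steps, each agent following only its own behavior.*

*(b) Suppose that pseudorandom functions exist in $\mathrm{NC}^1$. Consider procedures in which each agent follows one stationary policy and the target is revealed after data collection. No such procedure, running in time polynomial in $A$, $M$, $\kappa$ and $t_0$, achieves error $1/10$ with probability $2/3$ on all instances that satisfy Assumptions 1–3. This holds even if each new agent's policy is chosen adaptively and uniformly random actions may be inserted at will.*

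*Proof:* See Appendix D. ∎

The hypothesis of (b) follows from the decisional Diffie–Hellman assumption [26].

## V. Example

Let the state be $(i,\sigma)$, with $i\in\{1,\dots,n\}$ and $\sigma\in\{\pm1\}^n$. The feature identifies $i$, and the actions are $\pm1$. After action $a$, the next index is uniform. Independently, the next sign vector is uniform subject to its $i$-th entry being $a$. With $\nu$ uniform, we have $\kappa=2$ and $t_0=2$, although the kernel has rank $n+1$.

Let the population be uniform over the policies $z\in\{\pm1\}^n$, where $z$ plays $z_i$ at index $i$. Then $d^z/\nu=1+z^\top\sigma/n$. For behaviors $z^1,\dots,z^N$, the squared distance that appears in (12) equals

$$(1-\mathbf 1^\top\tau)^2+\frac1{n^2}\Big\|z-\sum_k\tau_kz^k\Big\|^2 .$$

A uniform $z$ has expected squared distance at least $n-N$ from any subspace of dimension at most $N$. For $n=2N$, the best weights therefore leave an expected squared distance of at least $1/(4N)$. This matches Theorem 1 up to a logarithmic factor.

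Now restrict $\tau$ to be a probability vector, as the Perron weights in [1] are. By Hoeffding's inequality, $z^\top z^k\le n/2$ for all $k$ with probability at least $1-Ne^{-n/8}$. On this event the squared distance is at least $1/(4n)$. Taking $n$ of order $1/\epsilon^2$ shows that nonnegative weights need $e^{\Omega(1/\epsilon^2)}$ agents to reach distance $\epsilon$. Signed weights need only $\tilde O(1/\epsilon^2)$.

## VI. Conclusion

Under mixing and one-step coverage, condition (1) can be met approximately for almost every target, and weights that reproduce the on-policy moments can be learned from features in polynomial time. Each behavior is used twice: its stationary distribution is a component of the mixture, and its returns test whether a mixture is stationary. This double use replaces realizability and observability assumptions. The optimal polynomial in the sample complexity remains open, as does an online implementation with linear cost per step.

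## Appendix A: Proof of Theorem 1

We use two inequalities from [24].

- **Matrix Rademacher bound.** For fixed symmetric $p\times p$ matrices $X_j$ with $\|\sum_jX_j^2\|\le v$ and independent uniform signs $\varsigma_j$, we have $\Pr\{\lambda_{\max}(\sum_j\varsigma_jX_j)\ge t\}\le p\,e^{-t^2/(2v)}$.
- **Matrix Bernstein bound.** Let $X_j$ be independent, centered $p_1\times p_2$ matrices with $\|X_j\|\le c$, $\|\sum_j\mathbb EX_jX_j^\top\|\le v$ and $\|\sum_j\mathbb EX_j^\top X_j\|\le v$. Then $\|\sum_jX_j\|\le\sqrt{2v\ell}+2c\ell/3$ with probability at least $1-(p_1+p_2)e^{-\ell}$.

**Lemma 1.** *Let $Z_1,\dots,Z_N,Z_1',\dots,Z_N'$ be i.i.d. matrices with $p$ columns and spectral norm at most one. Put $Z=[Z_1,\dots,Z_N]$ and $Z'=[Z_1',\dots,Z_N']$. With probability at least $1-2Npe^{-\ell}$, there are matrices $\Gamma$ and $E$ with*

$$Z'=Z\Gamma+E,\qquad\|\Gamma\|\le\sqrt3,\qquad\|E\|\le4\sqrt\ell .$$

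*Proof:* Let $\lambda=16\ell$ and $W=ZZ^\top+Z'Z'^\top+\lambda I$. Define

$$Q_j=W^{-1/2}Z_jZ_j^\top W^{-1/2},\qquad Q_j'=W^{-1/2}Z_j'Z_j'^\top W^{-1/2}.$$

These matrices lie between $0$ and $I/\lambda$, and their total is at most $I$. They are all supported on one subspace of dimension at most $2Np$. Moreover,

$$\sum_j(Q_j'-Q_j)^2\preceq2\sum_j(Q_j'^2+Q_j^2)\preceq\frac2\lambda I .$$

Exchange $Z_j$ and $Z'_j$ with probability $1/2$, independently for each $j$. This preserves the joint law and the matrix $W$, and it multiplies $Q_j'-Q_j$ by a random sign. The Rademacher bound then gives $\sum_j(Q_j'-Q_j)\preceq I/2$, except with probability $2Npe^{-\lambda/16}$. This inequality rearranges to

$$Z'Z'^\top\preceq3ZZ^\top+\lambda I=\Xi\,\Xi^\top,\qquad \Xi=[\sqrt3\,Z,\ \sqrt\lambda\,I].$$

Hence $\Omega=\Xi^\top(\Xi\Xi^\top)^{-1}Z'$ satisfies $\|\Omega\|\le1$ and $Z'=\Xi\Omega$. Take $\Gamma$ to be $\sqrt3$ times the upper block of $\Omega$, and $E$ to be $\sqrt\lambda$ times its lower block. ∎

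We now rescale by $\nu$. Define $\rho^\pi\in\mathbb R^S$ and the $SA\times S$ matrices $K$ and $\Lambda_\pi$ by

$$\rho^\pi(s)=\frac{d^\pi(s)}{\sqrt{\nu(s)}},\qquad K_{(s,a),s'}=\sqrt{\frac{\nu(s)}{\nu(s')}}\,\mathcal P(s'|s,a),\qquad(\Lambda_\pi y)(s,a)=\pi(a|x_s)\,y(s).$$

Put $u^\pi=\Lambda_\pi\rho^\pi$. Assumption 3 and stationarity give

$$\|\Lambda_\pi\|\le1,\qquad\|u^\pi\|\le\|\rho^\pi\|\le\sqrt\kappa,\qquad\|K\|_F\le\sqrt{A\kappa},\qquad K^\top u^\pi=\rho^\pi. \tag{14}$$

Let $U$ and $R$ have columns $u^{\phi_k}$ and $\rho^{\phi_k}$. Let $U'$ and $R'$ have columns $u^{\pi_j}$ and $\rho^{\pi_j}$. Apply Lemma 1 with $p=1$ to the vectors $u^\pi/\sqrt\kappa$. With probability at least $1-2Ne^{-\ell}$,

$$U'=U\Gamma+E,\qquad\|\Gamma\|\le\sqrt3,\qquad\|E\|\le4\sqrt{\kappa\ell}.$$

Multiplying by $K^\top$ gives $R'=R\Gamma+K^\top E$.

It remains to normalize the columns of $\Gamma$. The vector $o(s,a)=\sqrt{\nu(s)}$ has norm $\sqrt A$ and satisfies $o^\top u^\pi=1$ for every $\pi$. Hence

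$$g^\top:=\mathbf 1^\top-\mathbf 1^\top\Gamma=o^\top E,\qquad\|g\|\le\sqrt A\,\|E\|.$$

With $\Pi=\mathbf 1\mathbf 1^\top/N$, set

$$T^\star=\Gamma+\tfrac1N\mathbf 1g^\top=(I-\Pi)\Gamma+\Pi .$$

Its columns sum to one. The two terms on the right have orthogonal ranges, so $\|T^\star\|^2\le3+1$ and $T^\star\in\mathcal T$.

Finally, $R'-RT^\star=K^\top E-(R\mathbf 1/N)g^\top$ and $\|R\mathbf 1/N\|\le\sqrt\kappa$. Therefore

$$\|R'-RT^\star\|_F\le2\sqrt{A\kappa}\,\|E\|\le8\kappa\sqrt{A\ell}. \tag{15}$$

Squaring and dividing by $N$ gives (12). ∎

## Appendix B: Proof of Theorem 2

We keep the notation of Appendix A and put $\zeta=2^{-L/t_0}\le\delta/(4N^2m)$. Let $V_\pi=\mathrm{diag}\{\nu\}^{1/2}H_\pi$. Since the rows of $H_\pi$ have norm at most $L$,

$$\|V_\pi\|_F\le L,\qquad\|KV_\pi\|_F\le\sqrt A\,L .$$

Write $V=[V_{\phi_1},\dots,V_{\phi_N}]$ and $V'=[V_{\pi_1},\dots,V_{\pi_N}]$. In these coordinates, (6) reads

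$$G_j=R^\top(\Lambda_{\pi_j}^\top K-I)V. \tag{16}$$

Apply Lemma 1 with $p=q$ to the matrices $V_\pi/L$. Except with probability $2Nqe^{-\ell}$,

$$V'=V\Gamma'+E',\qquad\|\Gamma'\|\le\sqrt3,\qquad\|E'\|\le4L\sqrt\ell. \tag{17}$$

Steps 1 and 2 are deterministic consequences of (15) and (17).

**Step 1: some feasible matrix has a small residual.** Let $\varepsilon_j$ be the $j$-th column of $R'-RT^\star$. By (14), $(\rho^{\pi_j})^\top(\Lambda_{\pi_j}^\top K-I)=0$. Thus row $j$ of $\mathcal R(T^\star)$ equals $\varepsilon_j^\top V-(\Lambda_{\pi_j}\varepsilon_j)^\top KV$, that is,

$$\mathcal R(T^\star)=[\varepsilon_1,\dots,\varepsilon_N]^\top V-[\Lambda_{\pi_1}\varepsilon_1,\dots,\Lambda_{\pi_N}\varepsilon_N]^\top KV .$$

Both bracketed matrices have Frobenius norm at most $8\kappa\sqrt{A\ell}$. It follows that

$$\|\mathcal R(T^\star)\|_*\le8\kappa\sqrt{A\ell}\,(1+\sqrt A)L\sqrt N\le16A\kappa L\sqrt{N\ell}. \tag{18}$$

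**Step 2: a small residual implies a small error.** Fix any $T\in\mathcal T$ and let $\bar d_j=\sum_kT_{kj}d^{\phi_k}$. This signed measure has total mass one, and its $\ell_1$-norm is at most $\sqrt N\|\tau_j\|\le2\sqrt N$. By (5),

$$\tau_j^\top\Psi_j-J(\pi_j)^\top=\bar d_j^\top(I-P^{\pi_j})H_{\pi_j}+\bar d_j^\top\big((P^{\pi_j})^LF^{\pi_j}-\mathbf 1J(\pi_j)^\top\big). \tag{19}$$

By Assumption 2, every row of the last matrix has norm at most $2\zeta$. The last term of (19) therefore has norm at most $4\zeta\sqrt N$.

To treat the first term, define

$$y_j=U\tau_j-\Lambda_{\pi_j}R\tau_j,\qquad Y=[y_1,\dots,y_N].$$

Since $R=K^\top U$, we have $y_j^\top K=\tau_j^\top R^\top(I-\Lambda_{\pi_j}^\top K)$. Hence the first term of (19) equals $y_j^\top KV_{\pi_j}$, and (16) gives

$$\mathcal R(T)=-Y^\top KV .$$

The spectral constraint in (8) bounds the unobservable matrix $Y$:

$$\|Y\|_F\le\|UT\|_F+\|RT\|_F\le4\sqrt{N\kappa}.$$

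Choose unit vectors $v_j\in\mathbb R^q$ with $y_j^\top KV_{\pi_j}v_j=\|y_j^\top KV_{\pi_j}\|$. Let $O$ be the $Nq\times N$ block-diagonal matrix with blocks $v_j$, so that $\|O\|=1$. Using (17),

$$\begin{aligned}\sum_j\|y_j^\top KV_{\pi_j}\|&=\mathrm{Tr}(Y^\top KV'O)\\&=-\mathrm{Tr}\big(\mathcal R(T)\Gamma'O\big)+\mathrm{Tr}(Y^\top KE'O)\\&\le\sqrt3\,\|\mathcal R(T)\|_*+\|Y\|_F\|K\|_F\|E'\| .\end{aligned}$$

We conclude that, simultaneously for all $T\in\mathcal T$,

$$\frac1N\sum_j\|\Psi_j^\top\tau_j-J(\pi_j)\|\le\frac{\sqrt3}{N}\|\mathcal R(T)\|_*+16\kappa L\sqrt{\frac{A\ell}N}+4\zeta\sqrt N. \tag{20}$$

**Step 3: sampling error.** Condition on all the policies. Call a trial of agent $k$ *ideal* if its probe state is drawn afresh from $d^{\phi_k}$. Given the past, the record of an actual trial is within total variation distance $\zeta$ of an ideal one. The $N^2m$ actual records can therefore be coupled with independent ideal records so that they all agree, except with probability $N^2m\zeta\le\delta/4$.

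In an ideal trial of type $(k,l)$, for any policy $\pi$,

$$\mathbb E\big[A\pi(a|x)h^\top\big]=(d^{\phi_k})^\top P^\pi H_{\phi_l},\qquad\mathbb E\big[A\pi(a|x)f^\top\big]=(d^{\phi_k})^\top F^\pi .$$

Since $d^{\phi_k}$ is stationary for $\phi_k$, the estimates (7) are unbiased.

The vector $A(\pi_j(a|x)-\phi_k(a|x))h$ has norm at most $AL$. Its expected squared norm is at most $2AL^2$, because $a$ is uniform and $\sum_a(\pi_j(a|x)-\phi_k(a|x))^2\le2$. Each trial contributes to one block of $\widehat G_j$, with a factor $1/m$. Every row and every block column receives $Nm$ contributions. The Bernstein bound thus applies to $\widehat G_j-G_j$ with

$$c=2AL/m,\qquad v=2ANL^2/m .$$

It applies to $\widehat\Psi_j-\Psi_j$ with the smaller values $c=2A/(Nm)$ and $v=A/m$. Since $m\ge A\ell$, a union bound over these $2N$ matrices gives, except with probability $4N^2qe^{-\ell}$,

$$\max_j\max\big\{\|\widehat G_j-G_j\|,\ \|\widehat\Psi_j-\Psi_j\|\big\}\le\xi:=4L\sqrt{AN\ell/m}. \tag{21}$$

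**Step 4: conclusion.** The total failure probability is at most $8N^2qe^{-\ell}+\delta/4<\delta$. The nuclear norm of a matrix is at most the sum of its row norms. Hence (21) implies $\|\widehat{\mathcal R}(T)-\mathcal R(T)\|_*\le2N\xi$ for every $T\in\mathcal T$. By the choice of $\widehat T$,

$$\|\mathcal R(\widehat T)\|_*\le\|\mathcal R(T^\star)\|_*+4N\xi+1 .$$

Also, $\|\widehat J_j-\Psi_j^\top\widehat\tau_j\|\le2\xi$. Substituting these bounds and (18) into (20), the average error is at most

$$16(\sqrt3+1)A\kappa L\sqrt{\ell/N}+(4\sqrt3+2)\xi+\sqrt3/N+4\zeta\sqrt N .$$

The last two terms total at most $3/\sqrt N$. Since $A,\kappa,L,\ell\ge1$, this proves (13). ∎

## Appendix C: Proof of Theorem 3

The family is indexed by the functions $\chi:\{0,1\}^n\to\{\pm1\}$. A state is a pair $(i,\sigma)$, where $i\in\{0,\dots,2n\}$ and $\sigma$ is a function from $\{0,1\}^n$ to $\{\pm1\}$. The feature identifies $i\bmod n$ when $i<2n$, and it is zero when $i=2n$.

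A *restart* sets $i=0$ and draws $\sigma$ uniformly subject to $\sigma(0)=1$. Every agent begins with a restart, and each step is a restart with probability $1/(2n)$. Otherwise the state evolves as follows.

- If $i<2n$, the action $a\in\{0,1\}$ replaces $\sigma(\cdot)$ by $\sigma(\cdot\oplus a\,e_{i\bmod n})$, where $e_0,\dots,e_{n-1}$ are the unit vectors. Then $i$ increases by one. When $i$ reaches $n$, the function $\sigma$ is also multiplied pointwise by $\chi$.
- If $i=2n$, the state does not change.

The reward is $\sigma(0)$ when $i=2n$ and zero otherwise. The population is uniform over the policies $\pi_z$, $z\in\{0,1\}^n$, where $\pi_z$ plays $z_{i\bmod n}$.

Restarts give Assumption 2 with $t_0=2n$. Let $\nu$ be the product of the stationary law of $i$ and the uniform law of $\sigma$. Under $\pi_z$ and given $i$, the function $\sigma$ is a bijective image of its value at the last restart. Hence $d^{\pi_z}\le2\nu$, and (10) holds with $\kappa=2$.

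Consider a run that starts from $\sigma_0$ and plays $z$ in its first $n$ steps and $z'$ in the next $n$. Its final reward is $\chi(z')\sigma_0(z\oplus z')$. This equals $\chi(z)$ when $z=z'$, and it is a fresh fair sign otherwise. There are two consequences. First,

$$J(\pi_z)=c_n\chi(z),\qquad c_n=(1-1/(2n))^{2n}\ge1/4 .$$

Second, any interaction of $2^{n-1}$ steps can be simulated with at most $2^{n-1}$ queries to $\chi$.

Now draw $\chi$ uniformly. With probability at least $1/2$, the target's string $z$ has not been queried. In that case $J(\pi_z)$ is conditionally uniform on $\{\pm c_n\}$, and any estimate has expected error at least $c_n$. The expected error averaged over $\chi$ is thus at least $1/8$, so the same holds for some $\chi$. ∎

## Appendix D: Proof of Theorem 4

**Part (a).** Let $\eta=\epsilon/5$. Clip the output of Algorithm 1 to $[0,1]$. By Appendix B, we can choose $\delta\le\eta$ and polynomial $N$ and $m$ so that, with ideal trials, its expected error on a single padded target is at most $\eta$.

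This output has the form $\Phi_{\theta,\omega}(\pi)$. Here $\theta$ lists the behaviors, the padding policies, the ordering and the probe features, and $\omega$ lists the triples $(a,f,h)$ of all trials. The list $\omega$ takes at most

$$n_0=\big(2A(L+1)\big)^{N^2m}$$

values. The target is independent of $(\theta,\omega)$, so

$$\mathbb E_\theta\min_\omega\mathbb E_\pi|\Phi_{\theta,\omega}(\pi)-J(\pi)|\le\eta .$$

Agents that never leave their behaviors can generate $\theta$ to within total variation distance $\delta$. They record a feature every $L$ steps, and $N-1$ other agents supply the padding policies.

Take $n_1$ further agents. Each estimates the value $J$ of its own behavior, with expected error at most $\eta$, by averaging $\lceil\eta^{-2}\rceil$ observations spaced $t_0\lceil\log_2(2\lceil\eta^{-2}\rceil/\eta)\rceil$ steps apart. By exhaustive search, choose the $\omega$ that minimizes the average absolute deviation of $\Phi_{\theta,\omega}$ from these estimates.

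By Hoeffding's maximal inequality, the expected largest difference between empirical and true errors over the $n_0$ candidates is at most $\sqrt{\ln(2n_0)/(2n_1)}$. The selected predictor therefore has expected error at most

$$\eta+\delta+2\eta+\sqrt{2\ln(2n_0)/n_1}.$$

This is at most $\epsilon$ for $n_1=\lceil2\ln(2n_0)/\eta^2\rceil$, which is polynomial.

**Part (b).** Let $\chi:\{0,1\}^n\to\{0,1\}$ be a pseudorandom function in $\mathrm{NC}^1$ with a random key. Barrington's theorem [27] computes every function in $\mathrm{NC}^1$ by a width-five branching program of polynomial length. Apply it with the key as part of the input, and then fix the key. This gives a program for $\chi$ with $p=\mathrm{poly}(n)$ instructions, whose sequence of queried input bits does not depend on the key.

The environment executes this program in its hidden state. For an instruction that queries bit $i$, it displays feature $i$ for $n$ consecutive steps. If the $n$ actions agree, their common value is used as the bit. Otherwise a flag is raised. After $pn$ steps the environment waits in a terminal state with a zero feature. There it pays the output of the program if the flag is down, and zero if it is up. All other rewards are zero. Every agent begins at the start of the program, and each step restarts the program with probability $1/(pn)$.

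Here $\kappa\le S=\mathrm{poly}(n)$ and $t_0=pn$. Let the population be uniform over the policies $\pi_z$ that play $z_i$ on feature $i$, and let $f=r$. Then

$$J(\pi_z)=(1-1/(pn))^{pn}\,\chi(z).$$

The prefactor is at least $1/4$, so an estimate with error $1/10$ determines $\chi(z)$.

For a stationary policy $\phi$, let $z(\phi)$ list a most likely action for each feature. At every step the other action has conditional probability at most $1/2$, whether the agent follows $\phi$ or acts uniformly. A block therefore supplies a bit different from that of $z(\phi)$, without raising the flag, with probability at most $2^{-n}$. Outside these events, each terminal reward equals $\chi(z(\phi))$ or zero according to the flag, which the actions determine.

A polynomial-time procedure can thus be simulated, up to negligible error, with one query to $\chi$ per agent. A uniform target $z$ is among those queries with negligible probability. Success probability $2/3$ would then distinguish $\chi$ from a random function, a contradiction. ∎
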